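# A short proof of asymptotic normality for estimators of natural mediation effects under case-cohort sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaccine trials often measure immune responses only in cases and in a random subcohort. Benkeser, Díaz and Ran (2021) proposed two one-step estimators of natural mediation effects for this design and stated a central limit theorem for each. We prove both theorems from a single pointwise identity. The argument needs no von Mises expansion, no mediator density, no Riesz representation and no distribution compatible with the fitted regressions. The second estimator turns out to be an instance of the first. We also state two conditions that the original proof uses without listing, and show by example that the theorems are false if either is omitted.

## 1 Introduction

An immune marker that accounts for a vaccine's protection can shorten the evaluation of later vaccines. Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) measure how much of the protection passes through such a marker. Because assays are costly, the marker is usually recorded under a case-cohort design (Prentice, 1986), and estimators must correct for this selection.

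Benkeser, Díaz and Ran (2021), henceforth BDR, built two such estimators from the influence function of Tchetgen Tchetgen and Shpitser (2012) and the two-phase theory of Rose and van der Laan (2011). Their main results, Theorems 1 and 2, say that both are asymptotically Normal with the efficient variance. Their proof imports a remainder formula from the supplement of Díaz et al. (2021), which treats a harder problem with intermediate confounding. It transfers that formula to the observed data, rewrites it for the second estimator, and bounds the resulting terms one at a time.

We know of no other proof of these two theorems, but there is much related work. Recursive Riesz representations give general treatments of nested regressions (Chernozhukov et al., 2022), including mediation (Liu et al., 2024) and two-phase designs (Balkus et al., 2026). Closest to our argument is Theorem 1 of Liu and Ghassami (2024). For data without censoring or subsampling, it expresses the bias through the imbalance between successive *fitted* weights. Kawato (2025) obtains a finite-sample decomposition of this kind by substituting the true regressions while keeping the fitted weights. We borrow that device. The product form of the error due to subsampling is a familiar property of augmented inverse weighting (Robins et al., 1994; Hejazi et al., 2021; Qiu et al., 2026), and appears in BDR's Lemma 3.

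In this work, we combine these ideas in one identity that is checked by collecting coefficients. Its expectation gives all the bias control that either theorem requires. None of the bias formulas above is assumed. Besides elementary probability and the central limit theorem, the proof uses only the standard equicontinuity property of Donsker classes.

## 2 Background

### 2.1 Natural mediation effects

The full data are $X=(W,A,S,C,CY)$. Here $W$ denotes covariates, $A\in\{0,1\}$ treatment, $S$ the mediator, $C$ the indicator of complete follow-up and $Y$ the endpoint. Fix $(a_1,a_2)\in\{0,1\}^2$. We use the following notation and usually suppress arguments.

| Symbol | Definition | Symbol in BDR |
|---|---|---|
| $g$ | $P(A=a_2\mid W)$ | $g_{A\mid W}(a_2\mid W)$ |
| $c$ | $P(C=1\mid A=a_1,W)$ | $g_C(1\mid a_1,W)$ |
| $e_j$ | $P(A=a_j\mid W,S)$ | $g_{A\mid W,S}(a_j\mid W,S)$ |
| $\mu$ | $E(Y\mid A=a_1,C=1,W,S)$ | $\bar Q_Y$ |
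| $\nu$ | $E(\mu\mid A=a_2,W)$ | $\bar Q_{\bar Q_Y(W,S)}$ |

The target is $\psi=E(\nu)$. Under the usual causal assumptions, natural effects are contrasts of $\psi$ across values of $(a_1,a_2)$.

As in BDR, $C$ is independent of $S$ given $(A,W)$, and $g,c\ge\delta$ for some $\delta>0$. The mediator has enough overlap between arms for $\nu$ to be defined; see Section 3.1. We take $CY$ and $\mu$ to be integrable, which is automatic for a binary endpoint. Then $\nu$ is integrable because $g\ge\delta$.

### 2.2 Asymptotic linearity and influence functions

Hats denote fitted functions. Expectations, written $Ef$ or $Pf$, and the norm $\|f\|=(Pf^2)^{1/2}$ refer to a new draw with all fits held fixed. We write $P_n$ for the sample average. The following result is Lemma 19.24 of van der Vaart (1998).

> If $\hat f$ lies in a fixed $P$-Donsker class with probability tending to one, and $\|\hat f-f\|=o_p(1)$ for some $f\in L^2(P)$, then
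> $$(P_n-P)(\hat f-f)=o_p(n^{-1/2}).\tag{1}$$

The lemma is stated there for $\hat f$ always in the class. Redefining $\hat f$ on the exceptional event gives this version.

Define the weights
$$\alpha=\frac{\mathbb 1(A=a_1,C=1)}{g\,c}\,\frac{e_2}{e_1},\qquad \beta=\frac{\mathbb 1(A=a_2)}{g},$$
where $e_2/e_1$ is read as $1$ if $a_1=a_2$. The full-data influence function is
$$D_X=\alpha(Y-\mu)+\beta(\mu-\nu)+\nu-\psi .$$

### 2.3 Two-phase sampling

The vector $V=(W,A,C,CY)$ is always recorded, while $S$ is recorded only if $R=1$. We observe $n$ independent copies of $O=(V,R,RS)$. By design, $R$ is independent of $X$ given $V$, and $\pi=P(R=1\mid V)>0$. In particular, $E\{f(X)\mid R=1,V\}=E\{f(X)\mid V\}$, and we use the shorter form. The observed-data influence function is
$$D=\frac R\pi D_X+\Big(1-\frac R\pi\Big)E(D_X\mid V).$$
BDR identify $D$ as the efficient influence function. The theorems and our proof use only its formula.

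## 3 Methods

### 3.1 The classic one-step estimator

Let $\hat g,\hat c,\hat e_j,\hat\pi,\hat\mu,\hat\nu$ be estimates obtained in any manner. Fitted probabilities lie in $[0,1]$, those of the two treatment arms sum to one, and $\hat\pi>0$. Let $\hat\alpha,\hat\beta$ be the corresponding weights. Put $\psi_n=P_n\hat\nu$ and
$$\hat D_X=\hat\alpha(Y-\hat\mu)+\hat\beta(\hat\mu-\hat\nu)+\hat\nu-\psi_n .$$
Given a fitted regression $\hat m(V)$ of $\hat D_X$ on $V$, BDR's first estimator is
$$\psi^+_{n,1}=\psi_n+P_n\hat D_1,\qquad \hat D_1=\frac R{\hat\pi}\hat D_X+\Big(1-\frac R{\hat\pi}\Big)\hat m.\tag{2}$$

Two conditions are used in BDR's proof but are missing from their statements.

- **P1.** If $a_1\ne a_2$, then $e_1\ge\delta$ almost surely.
- **P2.** $\|(\hat\pi-\pi)/\min(\pi,\hat\pi)\|=O_p(n^{-1/4})$.

BDR's model asks only that the mediator density ratio be finite. However, their bound on the term $R^F_{2,2}$ treats the supremum of $g/(\hat g\hat e_1e_1)$ as bounded, which requires P1. Their final bound has the factor $(\sup\hat\pi^{-1})\|\hat\pi-\pi\|$, and so relies on $\hat\pi$ staying away from zero and converging at rate $n^{-1/4}$. These properties keep $\pi$ away from zero as well, so they imply P2. Condition P2 also holds whenever the design probabilities are used. Appendix B shows that neither condition can be deleted.

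**Theorem 1** (BDR, Theorem 1). *Assume P1, P2 and the following.*

- **A1.** $\sup|\hat g-g|=o_p(1)$ *and* $\|\hat g-g\|=o_p(n^{-1/4})$.
- **A2.** $\sup|\hat c-c|=o_p(1)$ *and* $\|\hat c-c\|=o_p(n^{-1/4})$.
- **A3.** $\sup|\hat e_1-e_1|=o_p(1)$ *and* $\|\hat e_1-e_1\|=o_p(n^{-1/4})$.
- **A4.** $\|\hat\mu-\mu\|=o_p(n^{-1/4})$.
- **A5.** $\|\hat\nu-E(\hat\mu\mid A=a_2,W)\|=o_p(n^{-1/4})$*, and either* $\|\hat m-E(\hat D_X\mid V)\|$ *or* $\|\hat m-E(\hat D_1\mid V)\|$ *is* $o_p(n^{-1/4})$.
- **A6.** $\|\hat D_1-D\|=o_p(1)$*, and* $\hat D_1$ *lies in a fixed $P$-Donsker class with probability tending to one.*

*Then $\psi^+_{n,1}-\psi=P_nD+o_p(n^{-1/2})$, and $n^{1/2}(\psi^+_{n,1}-\psi)$ converges in distribution to $N(0,PD^2)$.*

BDR print A5 with $\hat D_1$, while their Lemma 3 calls for $\hat D_X$. The statement above covers both readings. The proof is in Appendix A.

### 3.2 The alternative one-step estimator

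The second estimator uses two further functions of $V$: a fitted regression $\hat t$ of $\hat\mu$, and a fitted regression $\hat d$ of $\hat\alpha(Y-\hat\mu)$. The estimate $\hat\nu$ now comes from regressing $\hat t$ on $W$ in arm $a_2$, and again $\psi_n=P_n\hat\nu$. The estimator is $\psi^+_{n,2}=\psi_n+P_n\hat D_2$, where
$$\hat D_2=\frac R{\hat\pi}\big\{\hat\alpha(Y-\hat\mu)+\hat\beta(\hat\mu-\hat t)\big\}+\hat\beta(\hat t-\hat\nu)+\hat\nu-\psi_n-\Big(\frac R{\hat\pi}-1\Big)\hat d.\tag{3}$$

**Theorem 2** (BDR, Theorem 2). *Assume P1, P2, A1–A4 and the following.*

- **B5.** $\|\hat t-E(\hat\mu\mid V)\|$ *and* $\|\hat\nu-E\{E(\mu\mid V)\mid A=a_2,W\}\|$ *are* $o_p(n^{-1/4})$.
- **B6.** $\|\hat d-E\{\hat\alpha(Y-\hat\mu)\mid V\}\|=o_p(n^{-1/4})$.
- **B7.** *Condition A6 holds for* $\hat D_2$.

*Then the conclusions of Theorem 1 hold for $\psi^+_{n,2}$.*

We have followed BDR's appendix in resolving two misprints. Their conclusion omits the superscript $+$. Their B6 involves an undefined symbol $\hat D_{2,1}$, which we read as their pseudo-outcome $\hat D_{X,1}=\hat\alpha(Y-\hat\mu)$.

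## 4 Practical considerations for vaccine trials

In a randomized trial one may take $\hat g=g$ and $\hat\pi=\pi$. Lemma 1 below then shows that the only rate required is
$$(\|\hat c-c\|+\|\hat e_1-e_1\|)\,\|\hat\mu-\mu\|=o_p(n^{-1/2}).$$
The other regressions need only be accurate enough for A6 or B7.

Condition P1 is one-sided, and the proof allows $e_2$ to vanish. Suppose that $(a_1,a_2)=(1,0)$, that the randomization ratio is fixed, and that every placebo recipient has $S=0$. Then P1 asks that $P(S=0\mid A=1,W)$ be bounded away from zero.

## 5 Discussion

One elementary lemma replaces BDR's three lemmas, their corollary and the expansion they import. Three choices account for the saving.

First, we expand the function being averaged rather than the parameter mapping. BDR evaluate the mapping at a distribution compatible with all the fits. Such a distribution need not exist, since it would force $\hat g(w)$ to be an average of the values $\hat e_2(w,s)$. The question does not arise for a pointwise identity.

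Second, following Liu and Ghassami (2024), we compare $\hat\alpha$ with $\hat\beta$ rather than with $\alpha$. A proof by Riesz representation must show that $\alpha$ transports the mediator distribution between arms, derive the full-data remainder, convert errors in the weights into errors in the probabilities, and pass to the two-phase model. Here the one calculation involving the mediator weight is the conditional mean of $\hat\alpha-\hat\beta$, a linear combination of two indicators.

Third, BDR's alternative representation of $D$ holds exactly for arbitrary fitted functions. The second estimator therefore needs no remainder formula of its own.

## References

Balkus, S. V., Testa, C., and Hejazi, N. S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Benkeser, D., Díaz, I., and Ran, J. (2021). Inference for natural mediation effects under case-cohort sampling with applications in identifying COVID-19 vaccine correlates of protection. arXiv:2103.02643.

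Chernozhukov, V., Newey, W., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

Díaz, I., Hejazi, N. S., Rudolph, K. E., and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika*, 108:627–641.

Hejazi, N. S., van der Laan, M. J., Janes, H. E., Gilbert, P. B., and Benkeser, D. C. (2021). Efficient nonparametric inference on the effects of stochastic interventions under two-phase sampling, with applications to vaccine efficacy trials. *Biometrics*, 77:1241–1253.

Kawato, K. (2025). Balancing weights for causal mediation analysis. arXiv:2512.09337.

Liu, C. and Ghassami, A. (2024). Bias-targeted nonparametric balancing for stable causal mediation analysis. arXiv:2404.00735, version of February 2026.

Liu, R., Williams, N. T., Rudolph, K. E., and Díaz, I. (2024). General targeted machine learning for modern causal mediation analysis. arXiv:2408.14620.

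Pearl, J. (2001). Direct and indirect effects. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 411–420.

Prentice, R. L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. *Biometrika*, 73:1–11.

Qiu, S., Gruber, S., Shaw, P. A., Williamson, B. D., and van der Laan, M. J. (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 3:143–155.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Rose, S. and van der Laan, M. J. (2011). A targeted maximum likelihood estimator for two-stage designs. *International Journal of Biostatistics*, 7(1), Article 17.

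Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. *Annals of Statistics*, 40:1816–1845.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Supporting Information

Appendix A is the complete proof of both theorems. Appendix B gives the counterexamples for P1 and P2, which the proof does not use.

## A. Proof of asymptotic linearity

Define
$$\Delta=E(\hat D_X\mid V)-\hat m,\qquad T=E\{(\pi/\hat\pi-1)\Delta\}.$$

**Lemma 1.** *Fix the fitted functions, and let $\psi_n$ be any constant. Suppose that $\hat g,\hat c\ge\delta/2$, that $\hat e_1\ge\delta/2$ if $a_1\neq a_2$, and that $\hat\mu,\hat\nu,\hat D_1$ are integrable. Then, for a constant $K$ depending only on $\delta$,*
$$|\psi_n+P\hat D_1-\psi-T|\le K\Big\{\|\hat g-g\|\,\|\hat\nu-\nu\|+\big(\|\hat c-c\|+\|\hat e_1-e_1\|\big)\|\hat\mu-\mu\|\Big\}.$$

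*Proof.* The following identity holds pointwise:
$$\begin{aligned}\psi_n+\hat D_1={}&\nu+\hat\beta(\mu-\nu)+\hat\alpha(Y-\mu)\\&+(\hat\beta-1)(\nu-\hat\nu)+(\hat\alpha-\hat\beta)(\mu-\hat\mu)+(R/\hat\pi-1)(\hat D_X-\hat m).\end{aligned}\tag{4}$$
Indeed, the last term is $\hat D_1-\hat D_X$ by (2). In the other terms, the coefficients of $\hat\alpha$, $\hat\beta$ and $1$ add up to $Y-\hat\mu$, $\hat\mu-\hat\nu$ and $\hat\nu$, so those terms sum to $\psi_n+\hat D_X$. They are integrable because $\hat\alpha$ and $\hat\beta$ are bounded, and hence so is the last term.

The first line on the right of (4) has mean $\psi$. This is because $E\{\hat\beta(\mu-\nu)\mid W,A\}=0$ by the definition of $\nu$, and $E\{\hat\alpha(Y-\mu)\mid W,S,A,C\}=0$ by the definition of $\mu$.

Condition the three products in the second line on $W$, on $(W,S)$ and on $V$, respectively. The third has mean $T$, since $R$ and $X$ are independent given $V$. For the other two, $P(A=a_1,C=1\mid W,S)=c\,e_1$ gives
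$$E(\hat\beta-1\mid W)=\frac{g-\hat g}{\hat g},\qquad E(\hat\alpha-\hat\beta\mid W,S)=\frac{c\,e_1\hat e_2-\hat c\,\hat e_1e_2}{\hat g\,\hat c\,\hat e_1}.$$
The last numerator is a difference of products of numbers in $[0,1]$, and $|\hat e_2-e_2|=|\hat e_1-e_1|$. Its absolute value is therefore at most $|\hat c-c|+2|\hat e_1-e_1|$. If $a_1=a_2$, the fraction is simply $e_1(c-\hat c)/(\hat g\hat c)$. In each case the denominators are bounded below, and the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* By A6, $D\in L^2(P)$. Lemma 1 with every fit replaced by its true value, and with $\psi_n=\psi$, gives $PD=0$.

By Jensen's inequality,
$$\|E(\hat\mu\mid A=a_2,W)-\nu\|^2\le E\Big\{\frac{\mathbb 1(A=a_2)}{g}(\hat\mu-\mu)^2\Big\}\le\delta^{-1}\|\hat\mu-\mu\|^2 .$$
Hence A4 and A5 give
$$\|\hat\nu-\nu\|=o_p(n^{-1/4}).\tag{5}$$

By P1, A1–A4, A6 and (5), Lemma 1 applies with probability tending to one, and its bound is $o_p(n^{-1/2})$. Combining it with (1),
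$$\psi^+_{n,1}-\psi=(P_n-P)\hat D_1+(\psi_n+P\hat D_1-\psi)=P_nD+T+o_p(n^{-1/2}).\tag{6}$$

From (2), $E(\hat D_1\mid V)-\hat m=(\pi/\hat\pi)\Delta$. Therefore
$$T=E\Big[\frac{\pi-\hat\pi}{\hat\pi}\{E(\hat D_X\mid V)-\hat m\}\Big]=E\Big[\frac{\pi-\hat\pi}{\pi}\{E(\hat D_1\mid V)-\hat m\}\Big].$$
Under either form of A5, P2 and the Cauchy–Schwarz inequality give $T=o_p(n^{-1/2})$. The central limit theorem applied to $P_nD$ finishes the proof. ∎

*Proof of Theorem 2.* Choose $\hat m=\hat d+\hat\beta(\hat t-\hat\nu)+\hat\nu-\psi_n$, which is a function of $V$. Then
$$\hat D_X-\hat m=\{\hat\alpha(Y-\hat\mu)-\hat d\}+\hat\beta(\hat\mu-\hat t).\tag{7}$$
Substituting (7) into $\hat D_1=\hat m+(R/\hat\pi)(\hat D_X-\hat m)$ gives (3). For this choice, $\hat D_1=\hat D_2$ and the two estimators coincide. In particular, B7 is A6.

The preceding proof used A5 only to obtain (5) and to bound $T$. By the tower property, $E\{E(\mu\mid V)\mid A=a_2,W\}=\nu$, so (5) is part of B5. The weight $\hat\beta$ is a function of $V$ and is at most $2/\delta$ with probability tending to one. Conditioning (7) on $V$ and using B5 and B6 thus gives $\|\Delta\|=o_p(n^{-1/4})$. Hence $T=o_p(n^{-1/2})$ by P2, and (6) yields the result. ∎

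*Remark.* Equation (6) does not use P2. Under the other hypotheses, either estimator is asymptotically linear with influence function $D$ if and only if $T=o_p(n^{-1/2})$.

## B. Conditions P1 and P2 cannot be omitted

In both examples $(a_1,a_2)=(1,0)$, $W$ is constant, $C=1$, and $Y$ is Bernoulli$(1/2)$ independently of $(A,S)$. Thus $\mu=\nu=\psi=1/2$. The fits are deterministic. We take $\hat g=g$, $\hat c=c$ and $\hat\nu=\nu$, so that $\psi_n=\psi$.

Each example lies in BDR's model, satisfies A1–A6 and B5–B7, and has $\hat D_1=\hat D_2$. By (1), both estimators then equal $\psi+P\hat D_1+O_p(n^{-1/2})$. It suffices to show that $n^{1/2}P\hat D_1\to\infty$. To check A6 we use the fact that a class whose $L^2(P)$ bracketing numbers grow polynomially is Donsker (van der Vaart, 1998, Theorem 19.5).

**Example 1 (only P2 fails).** Let $A$ and $S$ be independent Bernoulli$(1/2)$ variables. Then $D_X=A(2Y-1)$ is a function of $V$, so $D=D_X$. Sample every case, and sample each non-case with probability $1/2$. Take $\hat\pi=1$ for cases and $\hat\pi=1/4$ for non-cases. Set
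$$\hat e_1=e_1,\qquad \hat\mu=\hat t=1/2,\qquad \hat m=\hat d=D_X-n^{-1/3}.$$
All errors in A1–A5, B5 and B6 are at most $2n^{-1/3}$. Moreover,
$$\hat D_1=\hat D_2=D+n^{-1/3}(R/\hat\pi-1).$$
These functions converge to $D$ along a line segment of bounded functions, so A6 and B7 hold. However, $P\hat D_1=n^{-1/3}/2$.

**Example 2 (only P1 fails).** Let $R=\pi=\hat\pi=1$, let $S$ be uniform on $(0,1)$, and let $e_1=\sqrt S$. Both conditional densities of $S$ are positive on $(0,1)$, as BDR require. We have
$$g=1/3,\qquad \beta=3(1-A),\qquad \alpha=3A(1-\sqrt S)/\sqrt S,\qquad D=\alpha(Y-1/2),$$
and $P\alpha^2\le 18$.

Put $h=n^{-3/10}$ and $J=\mathbb 1(S\le h)$. Where $J=0$, let $\hat e_1=e_1$ and $\hat\mu=\mu$. Where $J=1$, let
$$\hat e_1=\frac{2e_1}{1+e_1},\qquad \hat\mu=\frac12+\sqrt h,$$
so that $\hat\alpha=\alpha/2$ there. Take $\hat m,\hat t,\hat d$ equal to their targets in A5, B5 and B6.

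The errors in $\hat e_1$ and $\hat\mu$ are at most $\sqrt h\,J$, whose norm is $h=o(n^{-1/4})$. Also $|E(\hat\mu\mid A=0)-\hat\nu|\le3h^{3/2}$. Hence A1–A5, B5 and B6 hold. Next,
$$\hat D_1=\hat D_2=D+J\{-D/2+\sqrt h\,(\beta-\alpha/2)\},$$
which tends to $D$ in $L^2(P)$ by dominated convergence.

These functions lie in the class $\{D+\mathbb 1(S\le u)(f_1+bf_2):u,b\in[0,1]\}$, where $f_1=-D/2$ and $f_2=\beta-\alpha/2$. Divide the range of $u$ into $O(\epsilon^{-2})$ intervals, each of mass at most $\epsilon^2$ under $(|f_1|+|f_2|)^2\,dP$. Divide the range of $b$ into intervals of length $\epsilon$. This yields $O(\epsilon^{-3})$ brackets of size $O(\epsilon)$, so A6 and B7 hold. However,
$$P\hat D_1=\frac32\sqrt h\int_0^h(1-\sqrt s)\,ds\sim\frac32\,n^{-9/20},$$
and so $n^{1/2}P\hat D_1\to\infty$.
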